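# Minimum Congestion Spanning Trees with Convex Costs in $m^{1+o(1)}\log k$ Expected Time

Claude

*Autonomous unpublished manuscript*

The minimum congestion $k$-spanning trees problem asks for $k\ge2$ spanning trees of a graph with $n$ vertices and $m$ edges that minimize $\sum_e W_e(i_e)$, where $i_e$ counts the trees containing edge $e$. For weakly convex $W_e$, Werneck and Setubal solved it in $O(m\log m+k^2n^2)$ time, and recent tree-packing algorithms give $(km)^{1+o(1)}$. For the same case we present an exact Las Vegas algorithm with expected running time $O(m\log m)+\min\{m,kn\}^{1+o(1)}\log k$. Costs may be arbitrary reals and $k$ is unrestricted; a cost evaluation or an arithmetic operation counts as one step. The algorithm returns all $k$ trees, encoded by $O(m\log k)$ intervals of tree indices. We also prove that $\Omega(m\log k)$ cost evaluations are necessary in the worst case when $k\ge4m$. In this model the running time is therefore optimal, up to a factor $m^{o(1)}$, for every $k$.

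## 1. INTRODUCTION

This paper concerns the allocation of spanning trees to users who compete for the edges of a network. Each of $k\ge2$ users needs a spanning tree of a connected graph $G=(V,E)$ with $n\ge2$ vertices and $m$ edges. Parallel edges are allowed and loops are not. When $i$ users share an edge $e$, each pays a penalty $w_p(e,i)$, so the edge has *aggregate cost* $W_e(i)=i\,w_p(e,i)$, with $W_e(0)=0$. Werneck and Setubal [2000] introduced the resulting problem, which they call kMSTc:

> Choose spanning trees $T_1,\dots,T_k$, repetitions allowed, so as to minimize $\sum_{e\in E}W_e(i_e)$, where the *load* $i_e$ is the number of chosen trees that contain $e$.

Like them, we assume *weak convexity*: the incremental cost

$$c(e,i)=W_e(i)-W_e(i-1)$$

is nondecreasing in $i$. If $W_e(i)=\infty$ we set $c(e,i)=\infty$. Their main theorem solves this case in $O(m\log m+k^2n^2)$ time. It replaces each edge by $k$ parallel copies and runs the disjoint-trees algorithm of Roskind and Tarjan [1985].

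Algorithms for disjoint trees have since improved considerably [Gabow and Westermann 1992; Blikstad et al. 2023; Quanrud 2024; Arkhipov and Kolmogorov 2024]. Gholami et al. [2026] partition a multigraph into forests in almost-linear time. Fleischmann et al. [2026b] find $k$ disjoint spanning trees of minimum cost in randomized almost-linear time, for unit capacities and polynomially bounded costs. They also report concurrent results of Terao and of Arkhipov and Kolmogorov. Applied to the $km$ copies, with ranks as costs, their algorithm solves kMSTc in $(km)^{1+o(1)}$ time. All these methods work with the trees explicitly, so they cannot take less than $\Omega(kn)$ time.

Other methods compute the loads without the trees. The scaling algorithm of Hochbaum [1994] makes $O(m\log k)$ successive feasibility tests, each of which is here a minimum cut problem. Chandrasekaran and Sagar [2026] compute, in randomized almost-linear time for polynomially bounded capacities, the kind of partition needed by the decomposition method for convex costs [Groenevelt 1991].

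We compute both the optimal loads and the trees, in time almost linear in $m$ and linear in $\log k$ (see Table 1). The trees are returned as a *schedule*, which lists for each edge disjoint intervals of $\{1,\dots,k\}$. Tree $T_j$ consists of the edges that have an interval containing $j$. Writing out the trees from a schedule takes $O(kn)$ time. We charge one step for an evaluation of $w_p$, for forming or comparing incremental costs, and for an operation on integers of $O(\log km)$ bits. Logarithms are binary unless indicated otherwise.

Table 1. Bounds for kMSTc with weakly convex costs.

| source | running time | remarks |
|---|---|---|
| Werneck and Setubal [2000] | $O(m\log m+k^2n^2)$ | deterministic |
| Hochbaum [1994], with fast flows | $m^{2+o(1)}$ | $k=m^{O(1)}$; loads only |
| Fleischmann et al. [2026b] | $(km)^{1+o(1)}$ | randomized |
| Theorem 1 | $O(m\log m)+\min\{m,kn\}^{1+o(1)}\log k$ | Las Vegas; schedule |
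| Theorem 2 (lower bound) | $\Omega(m\log k)$ | $k\ge4m$; evaluation oracle |

Section 2 reduces the problem to $O(\log k)$ subproblems involving only small integers. It builds on proximity scaling [Hochbaum 1994], with two additions. Two coarse instances enclose the optimum from both sides, leaving only $O(m)$ undecided copies. Moreover, nearly all the *trees* of a coarse solution can be kept permanently.

Section 3 solves the subproblems. The guide-tree method used there is due to Fleischmann et al. [2026a], and its use with costs and for halving a packing is due to Fleischmann et al. [2026b]. We extend it to capacities and show that halving at a vertex of a suitable polytope keeps the recursion small. Section 4 proves the lower bound.

## 2. AN EXACT ALGORITHM

### 2.1 Loads and the Greedy Solution

For $F\subseteq E$, let $r(F)$ be the size of a largest forest in $F$, and write $y(F)=\sum_{e\in F}y_e$. Let $E[S]$ be the set of edges with both ends in $S\subseteq V$. We identify trees with their incidence vectors. The spanning tree polytope is

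$$P(G)=\{y:\ y(E)=n-1,\ \ y(F)\le r(F)\text{ for all }F\subseteq E\}. \tag{1}$$

Equivalently, it is given by $y\ge0$, $y(E)=n-1$, and $y(E[S])\le|S|-1$ for all nonempty $S$. We use three classical facts [Schrijver 2003].

**(F1)** The integer points of $kP(G)$ are exactly the sums of $k$ spanning trees.

**(F2)** Take a product of polytopes $K_iP(H_i)$ with integer $K_i$, partition its coordinates into groups, and put integer lower and upper bounds on the sum over each group. The result is an integral polytope. (A vertex is determined by tight constraints from a chain and a partition, and these form a totally unimodular system.)

**(F3)** Give each edge $K$ parallel copies. The sets of copies that split into $K$ forests are the independent sets of a matroid. Let $B^*$ be its greedy basis for a linear order of the copies. For any basis $B$, there is a bijection from $B^*\setminus B$ to $B\setminus B^*$ that sends each copy to a later one.

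An *instance* $I$ consists of a number $K_I$ of trees and a linear order on $K_I$ copies of each edge. Let $x^I$ be the load vector of its greedy basis. The original instance has copies $(e,i)$, $1\le i\le k$, ordered lexicographically by $(c(e,i),e,i)$. We denote its greedy load vector by $x^*$.

A vector $q\ge0$ *blocks* an edge $e$ if, for some set $S$ containing both ends of $e$, the restriction of $q$ to $E[S]$ is at least some point of $P(G[S])$. Increasing $q$ never unblocks an edge, and $q_e\ge1$ blocks $e$.

The greedy algorithm rejects a copy of $e$ exactly when the earlier copies contain $K_I$ disjoint trees spanning one vertex set that includes both ends of $e$. These sets are the clumps of Roskind and Tarjan [1985]. By (F1) and (F2), this happens exactly when $e$ is blocked by the vector

$$q_f=(\text{number of earlier copies of }f)/K_I. \tag{2}$$

Hence the accepted copies of each edge form a prefix, and $x^*$ is optimal by (F3).

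Set $M=(4m)^4$. An instance $I$ is *narrow* if $K_I\le M$ and we know integer vectors $a\le x^I\le b$ with $(b-a)(E)\le6m$. The interval endpoints of a schedule cut the indices into *runs*, and all indices in one run have the same tree. Section 3 proves the following.

LEMMA 1. *For a narrow instance $I$, a Las Vegas algorithm finds $x^I$ and a schedule with these loads in $m^{1+o(1)}$ expected time. It consults the order of at most $6m$ copies. The schedule has at most $4m\log 2K_I$ intervals and at most $m\log 2K_I$ runs.*

### 2.2 Coarse Instances

Extend the original order to copies $(e,i)$ with $i\le2k$ by setting $c(e,i)=c(e,k)$ for $i>k$. For each power of two $s\le k$, we define two instances with the inherited order:

— $L_s$ has $K=\lfloor k/s\rfloor$ trees and the copies $(e,(j-1)s+1)$, for $1\le j\le K$.

— $U_s$ has $K=\lceil k/s\rceil$ trees and the copies $(e,js)$, for $1\le j\le K$.

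Thus $L_s$ represents a block of $s$ copies by its first member and $U_s$ by its last. Both $L_1$ and $U_1$ are the original instance.

LEMMA 2. *We have $x^*\ge s(x^{L_s}-\mathbf 1)$. If $2s\le k$, then both $I=L_s$ and $I=U_s$ satisfy*

$$2(x^{L_{2s}}-\mathbf 1)\le x^I\le2(x^{U_{2s}}+\mathbf 1). \tag{3}$$

PROOF. Consider any copy $(e,i)$ with $i\le2k$, and let $u_f$ count the copies of $f$ preceding it in the extended order. Let $q^I$ be the vector (2) at this position, counting only copies that belong to $I$. Then

$$q^{L_s}_f=\min\left\{1,\frac{\lceil u_f/s\rceil}{\lfloor k/s\rfloor}\right\},\qquad q^{U_s}_f=\min\left\{1,\frac{\lfloor u_f/s\rfloor}{\lceil k/s\rceil}\right\}.$$

Doubling $s$ cannot decrease the first expression or increase the second, and they agree at $s=1$.

Call $(e,i)$ *open for $I$* if $q^I$ does not block $e$. The open copies of $e$ form a prefix, of length $t^I_e$ say. Monotonicity of blocking gives

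$$t^{L_{2s}}\le t^{L_s}\le x^*\le t^{U_s}\le t^{U_{2s}},$$

where the outer terms are present only if $2s\le k$.

The greedy basis of $I$ consists of its open copies. No copy of $e$ after the last one in $I$ is open, because there $q^I_e=1$. Therefore

$$x^{L_s}=\lceil t^{L_s}/s\rceil,\qquad x^{U_s}=\lfloor t^{U_s}/s\rfloor.$$

The first assertion follows. For $I=L_s$ or $U_s$, these relations also place $t^I/s$ between the two bounds in (3). Those bounds are integers, so rounding preserves them. □

The two bounds in (3) differ in total by at most $2(n-1)+4m\le6m$. We can thus solve the coarse instances in decreasing order of $s$. At the largest $s$ both have at most two trees, and are narrow with $a=0$ and $b=2\cdot\mathbf 1$. After that, each solved pair makes the next pair narrow, as long as $k/s\le M$.

### 2.3 Fixing Most of the Trees

If $k>M$, this process stops before it reaches $s=1$. We now show that the trees found by then settle all but a small part of the problem.

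Let a schedule for $x^{L_s}$ have $N$ runs, with lengths $\lambda_j$ and trees $T_j$. Define

$$\mu_j=s\max\{0,\lambda_j-2m\},\qquad z=\sum_j\mu_jT_j,\qquad k'=k-\sum_j\mu_j.$$

LEMMA 3. *The vector $x^*-z$ is a sum of $k'$ spanning trees, and $k'\le s(1+2mN)$.*

PROOF. Put $K=\lfloor k/s\rfloor=\sum_j\lambda_j$ and $x=x^{L_s}$. The bound on $k'$ follows from $k-sK<s$ and $s\lambda_j-\mu_j\le2sm$.

The integer vector $x^*-z$ has total $k'(n-1)$. By (1) and (F1), it remains to show, for every $F\subseteq E$, that

$$kr(F)-x^*(F)\ge\sum_j\mu_j\sigma_j,\qquad\text{where }\sigma_j=r(F)-|T_j\cap F|. \tag{4}$$

Each $\sigma_j$ is a nonnegative integer. If all products $\mu_j\sigma_j$ vanish, (4) holds because $x^*\in kP(G)$.

Otherwise, apply Lemma 2 to the edges outside $F$:

$$x^*(F)\le k(n-1)-s\,x(E\setminus F)+sm=s\,x(F)+(k-sK)(n-1)+sm\le s\,x(F)+2sm.$$

Since $k\ge sK$, the left side of (4) is at least $s\sum_j\lambda_j\sigma_j-2sm$. Some index has $\mu_j>0$ and $\sigma_j\ge1$, and for it $(s\lambda_j-\mu_j)\sigma_j\ge2sm$. Every other index has $s\lambda_j\ge\mu_j$. This proves (4). □

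So some optimal solution contains $\mu_j$ copies of $T_j$ for every $j$. Completing these trees optimally is a kMSTc problem with $k'$ trees and nondecreasing incremental costs $c(e,z_e+i)$.

The algorithm works in *phases*. In each phase, $k$ denotes the number of trees still to be chosen.

1. Let $s$ be the smallest power of two with $k/s\le M$. Solve the coarse instances down to this $s$, as in Section 2.2.
2. If $s=1$, append the schedule of $L_1$ to the output and stop.
3. Otherwise, take the schedule of $L_s$, change the length of each run from $\lambda_j$ to $\mu_j$, and append it to the output. If $k'>0$, start a new phase with $k'$ trees and the shifted costs.

Changing run lengths maps intervals to intervals, possibly empty, so it does not enlarge the schedule.

In Step 3 we have $s<2k/M$ and $N\le m\log2M\le9m^2$. Hence

$$k'\le19sm^3<k/(4m).$$

A phase makes $O(\log\min\{2k,M\})$ calls to Lemma 1 and outputs $O(m\log\min\{2k,M\})$ intervals. Every phase but the last divides $k$ by at least $M^{1/4}$. In total there are thus $O(\log k)$ calls and $O(m\log k)$ intervals. The expected time is $m^{1+o(1)}\log k$.

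### 2.4 Discarding Edges

When $m>kn$, we first remove most edges. The method of successive forests goes back to Nagamochi and Ibaraki [1992], and a bound of the order below appears in Quanrud [2024].

Let $\nu=\lceil k\ln(kn)\rceil+1$, and start with empty forests $F_1,\dots,F_\nu$. Scan the edges in the order of their first copies. Insert each into the first forest in which it closes no cycle, and discard it if there is none.

LEMMA 4. *A discarded edge $e$ has $x^*_e=0$.*

PROOF. Suppose the greedy algorithm accepts $(e,1)$, and let $y$ count the copies accepted earlier. Call a nonempty set $S$ *full* if $y(E[S])=k(|S|-1)$. Singletons are full, and so is the union of two intersecting full sets. Hence the maximal full sets partition $V$ into *parts*.

The ends of $e$ lie in different parts. An earlier edge $f$ joining different parts has $y_f\ge1$, since its first copy cannot have been rejected. The total of $y$ on edges joining distinct members of any $t$ parts is at most $k(t-1)$.

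When $e$ is discarded, let $C_j$ be the component of $F_j$ containing its ends. The insertion rule gives $C_1\supseteq\dots\supseteq C_\nu$. Suppose $C_j$ meets $a_j+1$ parts, so that $a_j\ge1$. Inside $C_i$, the forest $F_i$ has at least $a_i$ edges joining different parts. Therefore

$$A_j:=\sum_{i\ge j}a_i\le ka_j,$$

and so $A_{j+1}\le(1-1/k)A_j$. Since $A_1<kn$, this gives $A_\nu<1$, a contradiction. □

As observed by Werneck and Setubal [2000], the nesting of components lets us find the right forest by binary search. Keep explicit component labels, and relabel the smaller side at each union. The scan then takes $O(m\log m+\nu n\log n)$ time and $m$ cost evaluations. It leaves a connected graph with $O(kn\log kn)$ edges, on which we run the phases. Our main result follows.

THEOREM 1. *For weakly convex costs and every $k\ge2$, a Las Vegas algorithm solves kMSTc in expected time*

$$O(m\log m)+\min\{m,kn\}^{1+o(1)}\log k$$

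*in the unit-cost model of Section 1. It makes $O(m\log k)$ cost evaluations and returns an optimal schedule with $O(m\log k)$ intervals.*

## 3. SOLVING A NARROW INSTANCE

We now prove Lemma 1. We rely on three published algorithms.

— *Flows.* Suppose a network has $A$ arcs, and its capacities, demands and costs are integers bounded by $Z\ge2$. An integral minimum-cost flow can be found deterministically in $A^{1+o(1)}\log^2Z$ time [van den Brand et al. 2023].

— *Rounding.* A fractional flow with integer demands can be randomly rounded to an integral one in $O(A\log A)$ time. Each arc's flow is rounded up or down and keeps its expectation [Kang and Payor 2015].

— *Few trees.* A union of $\ell$ spanning trees on $n$ vertices can be split into $\ell$ spanning trees deterministically in $\ell^{O(1)}n^{1+o(1)}$ time [Arkhipov and Kolmogorov 2024, Theorem 1.3].

### 3.1 A Relaxation by Flows

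Let $T$ be a spanning tree of a loopless graph $H$ with $n$ vertices and edge set $E$. Let $T[e]$ be the path of $T$ joining the ends of $e$.

The heavy path decomposition [Sleator and Tarjan 1983] partitions the edges of $T$ into paths such that any path of $T$ meets $O(\log n)$ of them. Halve each of these paths recursively, down to single edges, and call all the resulting paths *segments*. There are $O(n)$ segments, and they form a laminar family of edge sets. Every path of $T$ is the disjoint union of the maximal segments it contains. There are at most $\Lambda=O(\log^2n)$ of these, and they can be listed in $O(\log^2n)$ time.

Build a network with a sink, a node for each edge of $H$, and a node for each segment. Its arcs lead

— from each edge $e$ to the maximal segments in $T[e]$,

— from each segment with several edges to its two halves, and

— from each one-edge segment to the sink.

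Segment nodes have capacity $1$, and arcs are uncapacitated. Let $Q(T)$ be the set of vectors $y\ge0$ with $y(E)=n-1$ such that supplies $y_e$ at the edge nodes can be routed to the sink.

The encoding of paths is that of Chandrasekaran and Sagar [2026]; we have added the capacities on longer segments. The next lemma plays the role of Lemma 4.3 of Fleischmann et al. [2026b].

LEMMA 5. *We have $P(H)\subseteq Q(T)$. If $y\in Q(T)$ and $\ell\ge2\Lambda$, then $((\ell-1)T+y)/\ell\in P(H)$.*

PROOF. For the inclusion, it suffices to route a spanning tree $B$. By the max-flow min-cut theorem, we must show that any set $Z$ of segments separating $B'\subseteq B$ from the sink has $|Z|\ge|B'|$.

Assign to each edge and segment the difference of the unit vectors of its two ends. Except at one-edge segments, the vector of a node is a signed sum of the vectors of its successors. By induction, every node separated from the sink by $Z$ has its vector in the span of the vectors of $Z$. The vectors of $B'$ are linearly independent, so $|Z|\ge|B'|$.

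For the second assertion, let $S$ be a nonempty vertex set on which $T$ induces $\kappa$ components. Consider the smallest subtree of $T$ containing $S$. Its edges outside $E[S]$ form at most $2(\kappa-1)$ *connecting paths*, whose inner vertices lie outside $S$ and have degree two in the subtree. To see this, contract the $\kappa$ components and note that they include all the leaves.

Let $Z$ consist of the $|S|-\kappa$ one-edge segments inside $S$ and the maximal segments of each connecting path. We claim that $Z$ separates $E[S]$ from the sink.

A route from $e\in E[S]$ ends at some tree edge $f\in T[e]$. It visits every segment that contains $f$ and is contained in $T[e]$. If $f\in E[S]$, the route meets $Z$ at $f$. Otherwise $f$ lies on a connecting path, and all of this path lies in $T[e]$. The route then visits the maximal segment of that path containing $f$. This proves the claim.

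Consequently $y(E[S])\le|S|-\kappa+2\Lambda(\kappa-1)$. Adding $(\ell-1)T(E[S])=(\ell-1)(|S|-\kappa)$ gives at most $\ell(|S|-1)$, as required. □

### 3.2 Guide Trees

The following problem covers both of our needs. We are given one or two connected loopless graphs $H_i$, with $m'$ edges in all, and positive integers $K_i$. The edges are partitioned into groups $g$ with integer capacities $u_g\ge0$, and have integer costs $\omega_e\ge0$. All these numbers, including $m'$, are at most $M$. Set

$$\mathcal B=\prod_iK_iP(H_i),\qquad\mathcal R=\{y\in\mathcal B:\ y(g)\le u_g\text{ for all }g\}.$$

We want to minimize $\omega\cdot y$ over $\mathcal R$, which is integral by (F2).

A set $F$ is *tight* for $y\in KP(H)$ if $y(F)=Kr(F)$. A spanning tree $T$ *fits* $y$ if $|T\cap F|=r(F)$ for every tight $F$.

Given spanning trees $T_i$ of the $H_i$, the *relaxed problem* replaces each $P(H_i)$ by $Q(T_i)$. It is a minimum-cost flow problem with $O(m'\log^2m')$ arcs. A source feeds each group through an arc of capacity $u_g$, and each group feeds its edge nodes at their costs. The segments of $T_i$ get capacity $K_i$, and every one-edge segment must be saturated.

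Choose $\ell=O(\log^2M)$ large enough for Lemma 5 in both graphs. The procedure is as follows.

1. Draw each $\xi_e$ independently and uniformly from $\{1,\dots,2M^3\}$, and use the costs $\omega'=3M^5\omega+\xi$. Start with arbitrary spanning trees $T_i$.
2. Repeat the following $\tau=O(\ell\log M)$ times. Find an integral optimum $\hat y=(\hat y^i)_i$ of the relaxed problem. For each $i$, divide the flow in the network of $T_i$ by $K_i$ and round it. This gives an integer vector $f^i\in Q(T_i)$ with expectation $\hat y^i/K_i$. By Lemma 5 and (F1), $(\ell-1)T_i+f^i$ splits into $\ell$ spanning trees. Replace $T_i$ by one of them, chosen uniformly.
3. Solve the relaxed problem once more. Return its integral optimum $\hat y$, the flow, and the trees $T_i$.

The procedure gives up if a relaxed problem is infeasible. Its expected time is $m'M^{o(1)}$.

LEMMA 6. *Suppose $\mathcal R\ne\emptyset$. If the returned $\hat y$ lies in $\mathcal R$, it minimizes $\omega\cdot y$ over $\mathcal R$. With probability at least $1-1/M$, it is a vertex of $\mathcal R$ and each $T_i$ fits $\hat y^i$.*

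PROOF. The coordinates of a point of $\mathcal B$ sum to at most $M^2$, so $0\le\xi\cdot y\le2M^5$ on $\mathcal B$. An integer point of $\mathcal R$ that is optimal for $\omega'$ is therefore optimal for $\omega$. By Lemma 5, every relaxed feasible region contains $\mathcal R$. This proves the first assertion.

Next we use the isolation argument of Klivans and Spielman [2001]. As a function of one $\xi_e$, the optimum over $\mathcal R$ is concave and piecewise linear, with integer slopes in $[0,M]$. It thus has at most $M$ breakpoints. If two optimal integer points differ in coordinate $e$, then $\xi_e$ is a breakpoint. So with probability at least $1-1/(2M)$ the optimum $y^*$ is unique, and hence a vertex. Fix such a $\xi$.

Let $p_t\in\mathcal B$ be the expectation of $(K_iT_i)_i$ after $t$ rounds, and let $\hat y_t$ be the relaxed optimum for those trees. Then

$$p_{t+1}=(1-1/\ell)\,p_t+\mathbb E[\hat y_t]/\ell.$$

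Every $\hat y_t$ obeys the group capacities and has cost at most $\omega'\cdot y^*$. Put $\beta=(1-1/\ell)^\tau$ and $C=5M^8$, which bounds all costs on $\mathcal B$. We obtain

$$p_\tau(g)\le u_g+\beta p_0(g),\qquad\omega'\cdot p_\tau\le\omega'\cdot y^*+\beta C.$$

By (F2), $p_\tau$ is the expectation of a random integer point $Y\in\mathcal B$ in which each $Y(g)$ is $p_\tau(g)$ rounded up or down. Then $\Pr[Y(g)>u_g]\le\beta p_0(g)$, and so $\Pr[Y\notin\mathcal R]\le\beta M^2$.

The difference $\omega'\cdot Y-\omega'\cdot y^*$ is at least $1$ when $Y\in\mathcal R\setminus\{y^*\}$, and it is always at least $-C$. Its expectation is at most $\beta C$. It follows that

$$\delta:=\Pr[Y\ne y^*]\le\beta(M^2+C+CM^2).$$

For a set $F$ tight for $y^{*i}$, the nonnegative integer $r(F)-|T_i\cap F|$ has expectation

$$\mathbb E[r(F)-Y(F)/K_i]\le\delta M.$$

Choose at most $m'$ tight sets, over both graphs, whose incidence vectors span those of all tight sets. With probability at least $1-\delta M^2$, the trees agree with the vectors $y^{*i}/K_i$ on these sets. By linearity they then agree on all tight sets, so each $T_i$ fits $y^{*i}$. A suitable $\tau=O(\ell\log M)$ makes $\delta M^2\le1/(2M)$.

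Suppose, finally, that the trees fit. For each $F$ tight for $y^{*i}$, Lemma 5 gives

$$(\ell-1)r(F)+\hat y^i(F)/K_i\le\ell\,r(F),$$

so $\hat y^i(F)\le K_ir(F)$. Thus $\hat y$ satisfies every constraint of $\mathcal R$ that is active at $y^*$. For small $\varepsilon>0$, the point $y^*+\varepsilon(\hat y-y^*)$ lies in $\mathcal R$ and costs no more than $y^*$. Uniqueness gives $\hat y=y^*$. □

### 3.3 Finding the Loads

Let $I$ be narrow, and clip its bounds $a$ and $b$ to $[0,K_I]$. The *candidates* of $e$ are its copies numbered $a_e+1,\dots,b_e$ in $I$. Sort all candidates, of which there are at most $6m$.

Build a graph $H_1$ as follows. For each $e$, it has one edge of capacity $a_e$ and cost $0$, representing the first $a_e$ copies. For each candidate, it has a parallel edge of capacity $1$ whose cost is the candidate's rank $1,2,\dots$. Use singleton groups and $K_1=K_I$.

The greedy basis $B^*$ gives a point of $\mathcal R$, and every integer point of $\mathcal R$ gives a basis $B$. All copies of cost $0$ lie in $B^*$, so $B\setminus B^*$ consists of candidates. By (F3), any $B\ne B^*$ costs strictly more than $B^*$. Adding up an optimal solution over the edges that represent each $e$ therefore yields $x^I$.

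### 3.4 Finding the Trees

A *piece* is a graph $H$, an interval $J$ of $K$ tree indices, and an integer load vector $x\in KP(H)$. We begin with $G$, the indices $1,\dots,K_I$, and $x^I$. If this piece has one edge or one index, the schedule is immediate.

Otherwise we alternate the two operations below. For now, assume that every call to Lemma 6 succeeds.

3.4.1 *Halving.* Let $E$ now denote the edge set of the piece. Divide $J$ into consecutive intervals of lengths $K_1=\lfloor K/2\rfloor$ and $K_2=\lceil K/2\rceil$. Apply Lemma 6 to two copies of $H$, with zero costs. The two copies of each edge $e$ form a group of capacity $x_e$.

The region $\mathcal R$ contains $(K_1x/K,K_2x/K)$, so it is nonempty. Comparing totals shows that $y^1+y^2=x$ throughout $\mathcal R$. We obtain a vertex $(y^1,y^2)$, together with fitting trees.

Recursing directly on both halves could double the number of edges at each level. We avoid this by decomposing each half along its tight sets.

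3.4.2 *Factoring.* Consider one half, with loads $y=y^i$, fitting tree $T$, and $K_i$ indices. Let $\operatorname{cov}(F)=\bigcup_{e\in F}T[e]$. We always have $r(F)\le|\operatorname{cov}(F)|$. If $F$ is tight, then $T\cap F$ spans $F$, and equality holds. Since $y(F)\le K_ir(F)$, it follows that

$$F\text{ is tight}\iff y(F)=K_i\,|\operatorname{cov}(F)|. \tag{5}$$

Take the network of $T$, with source arcs of capacity $y_e$ and sink arcs of capacity $K_i$, and remove all other capacities. The flow already computed saturates every source and sink arc.

Among cuts whose source side contains exactly the edge nodes $F$, the cheapest has capacity $y(E\setminus F)+K_i|\operatorname{cov}(F)|$. By (5), the tight sets are precisely the sets of edge nodes on the source sides of minimum cuts.

Minimum cuts correspond to closed sets of the residual graph, here with the source and sink deleted [Picard and Queyranne 1980]. Its strong components, in reverse topological order, thus partition $E$ into nonempty classes $E_1,\dots,E_p$ with two properties:

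— every prefix $E_1\cup\dots\cup E_j$ is tight;

— every tight set is a union of classes.

For each $j$, form a new piece on the edges $E_j$ by contracting the earlier classes and dropping isolated vertices. It receives the loads $y$ and the indices of this half. One pass with a union-find structure builds all these graphs.

Since the prefixes are tight, the loads of each new piece satisfy its rank inequalities, with equality on $E_j$. By the second property, equality holds on no nonempty proper subset of $E_j$. A new piece with at least two edges is consequently connected and loopless. It also has $K_i\ge2$, since otherwise a single edge of load $1$ would give equality. We halve such pieces recursively.

A new piece with one edge is either a loop of load $0$, which we ignore, or a bridge of load $K_i$. In the latter case we record the piece's index interval for that edge.

Spanning trees chosen in the successive contractions together form a spanning tree of $H$. By induction, the recorded intervals form a schedule with loads $x$.

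3.4.3 *Size of the Recursion.* Define the *weight* of a piece as its number of edges minus one. Counting dimensions of faces, as is done for integer Carathéodory theorems [Gijswijt and Regts 2012], gives the bound we need.

LEMMA 7. *The pieces obtained by halving a piece and factoring both halves have total weight at most the weight of that piece.*

PROOF. Let

$$D_i=\{d\in\mathbb R^E:\ d(F)=0\text{ for all }F\text{ tight for }y^i\}.$$

By the two properties above, $D_i$ consists of the vectors that sum to zero on each class of $y^i$. Its dimension is therefore the total weight of the pieces of that half.

If $d\in D_1\cap D_2$, then both points $(y^1\pm\varepsilon d,\ y^2\mp\varepsilon d)$ lie in $\mathcal R$ for small $\varepsilon$. Since $(y^1,y^2)$ is a vertex, $d=0$. Both spaces lie in the hyperplane $d(E)=0$, so $\dim D_1+\dim D_2\le|E|-1$. □

At each depth, then, at most $m-1$ pieces are halved, and they have at most $2(m-1)$ edges in all. Halving occurs at no more than $\lceil\log K_I\rceil$ depths. Each halving adds at most one new boundary between runs and records at most two intervals per edge. This gives the size bounds of Lemma 1, and a total time of $m^{1+o(1)}$.

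### 3.5 Removing the Chance of Error

An *attempt* runs Sections 3.3 and 3.4. We abandon it if any of the following occurs:

— a flow problem is infeasible;

— a new piece with several edges is disconnected, has a loop, or has only one index;

— the total weight at some depth exceeds $m-1$.

Every attempt therefore takes $m^{1+o(1)}$ expected time.

After a completed attempt, we check that the intervals of each edge are disjoint and that their lengths sum to the computed load. We also check that every run is a spanning tree. To do so, sweep through the runs with dynamic trees [Sleator and Tarjan 1983], performing deletions before insertions at each boundary. These checks take $O(m\log^2 2m)$ time.

If they pass, the solution found in Section 3.3 belongs to $\mathcal R$. By the first assertion of Lemma 6 it is optimal, so the loads are $x^I$.

An attempt makes at most $1+m\log2M\le10m^2$ calls to Lemma 6. All of them succeed with probability at least $1-10m^2/M>1/2$, and in that case the checks pass. Repeating attempts, with the same sorted candidates, proves Lemma 1. □

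## 4. A LOWER BOUND

Lower bounds based on comparisons are known for resource allocation [Frederickson and Johnson 1982; Hochbaum 1994]. Here the algorithm sees the actual values of $w_p$, so we need convex functions whose values reveal little. We use a nested construction in the manner of Nemirovski and Yudin [1983].

Fix $D\ge1$, and for $0\le j\le D$ put $\rho_j=4^{D-j}$ and $\beta_j=6^{D-j}$. Start from $z_0=4^D$ and $\alpha_0=0$. Using $D$ independent random signs, define

$$z_j=z_{j-1}\pm2\rho_j,\qquad\alpha_j=\alpha_{j-1}+3\beta_{j-1}\rho_j.$$

Let

$$\phi_j(i)=\alpha_j+\beta_j|i-z_j|,\qquad g=\max_{0\le j\le D}\phi_j.$$

The intervals $A_j=[z_j-\rho_j,z_j+\rho_j]$ are nested. Given $A_{j-1}$, the two possibilities for $A_j$ are disjoint. The convex function $g$ has two properties.

— *Its unique minimizer is $\theta=z_D$.* Since $\theta\in A_j$, we have $|\theta-z_{j-1}|\le3\rho_j$, and so $\phi_{j-1}(\theta)\le\alpha_j\le\alpha_D$. Thus $g(\theta)=\alpha_D$, whereas $\phi_D(i)>\alpha_D$ for $i\ne\theta$.

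— *Outside the interior of $A_j$, it depends only on the first $j$ signs.* If $\Delta=|i-z_j|\ge\rho_j=4\rho_{j+1}$, then

$$\phi_{j+1}(i)\le\alpha_j+3\beta_j\rho_{j+1}+\tfrac16\beta_j(\Delta+2\rho_{j+1})\le\alpha_j+\beta_j\Delta=\phi_j(i).$$

By nesting, the same comparison holds at all later indices.

THEOREM 2. *Let $d$ be even, $2\le d\le h$, and $k\ge4d$. There is a simple graph with $2h$ vertices and $m=h(d+1)-1$ edges with the following property. Suppose an algorithm learns the costs only by evaluating $w_p$, and finds optimal loads with probability at least $2/3$ for all weakly convex costs. Then on some input it makes $\Omega(m\log(k/d))$ evaluations in expectation. For $k\ge4m$ this is $\Omega(m\log k)$.*

PROOF. Take a path on $h$ vertices, and join each of $h$ further vertices to $d$ vertices of the path. Set $D=\lfloor\log_4(k/d)\rfloor$ and $C=6^D+1$.

At each further vertex, arrange the $d$ edges in pairs. Give the pairs fixed integers $R\ge2\cdot4^D$ that sum to $k$. For each pair $\{e,e'\}$, draw an independent function $g$ and set

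$$W_e(i)=g(i)-g(0)+Ci,\qquad W_{e'}(i)=g(R-i)-g(R)+Ci.$$

Path edges get $W_e(i)=(C-1)i$. All incremental costs are positive and nondecreasing. The values $g(0)$ and $g(R)$ do not depend on the signs.

The terms $Ci$ contribute the same total to every solution. What remains is minimized edge by edge, and uniquely, by load $k$ on the path and loads $\theta$ and $R-\theta$ on each pair. These loads are feasible: each tree uses the path and one edge at each further vertex. A correct answer therefore determines all $Dhd/2$ signs.

Whenever the algorithm evaluates some $g$, reveal that function's unknown signs in order. Stop when the argument lies outside the last known interval, or when all its signs are known. The revealed signs determine the answer, and the others remain uniform. Each newly revealed sign ends this process with probability at least $1/2$. So an evaluation reveals at most two signs in expectation.

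If any sign remains hidden, the algorithm is correct with conditional probability at most $1/2$. It must thus have all signs revealed with probability at least $1/3$, which requires at least $Dhd/12$ evaluations in expectation. Finally, $d^2\le m$, so $k\ge4m$ implies $k/d\ge\sqrt k$. □

For $k<4m$, Theorem 1 gives time $m^{1+o(1)}$, and reading the graph takes $\Omega(m)$. Together with Theorem 2, this shows that our running time is optimal in the worst case, up to a factor $m^{o(1)}$, for every $k$.

## 5. FINAL REMARKS

The algorithm uses the costs only through the order of the copies. If $w_p(e,i)$ is merely nondecreasing in $i$, we may run it with $c(e,i)=w_p(e,i)$. It then minimizes the potential of Rosenthal [1973], and so finds a pure Nash equilibrium of the $k$ users within the same time bound.

Our result is theoretical. It depends on almost-linear-time flow algorithms, and we have not implemented it. The heuristics of Werneck and Setubal may well remain preferable in practice for moderate $k$.

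We leave two questions. Can the bound of Theorem 1 be achieved deterministically? And can the output be shortened? A theorem of van den Heuvel and Thomassé [2012] implies that every feasible load vector has a schedule in which each edge occupies one cyclic interval of indices. We do not know how to find such a schedule within our time bound.
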